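\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\grad}{\mathsf{grad}}
\newcommand{\Exp}{\mathsf{Exp}}
\newcommand{\Mean}{\mathsf{Mean}}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hub}{\operatorname{hub}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
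\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Stochastic Riemannian Bilevel Optimization without\\ Curvature Bounds, Convexity or Finite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the oracle complexity of stochastic bilevel optimization on Riemannian manifolds with gradients and second-order vector products. The bound $\OO(\kappa^9\epsilon^{-2})$ of Li and Ma requires a strongly convex lower level on a Hadamard manifold, a curvature bound, bounded iterates and finite variance. We give an algorithm, RieTBO, that needs none of these. It follows a branch of nondegenerate lower-level critical points on any complete manifolds, and it uses regularity only near that branch. Under finite variance it makes $\tO(\kappa^7\epsilon^{-2})$ calls, with no dependence on curvature. When the upper gradient, the lower gradient and the Hessian have three different tail indices, its complexity is a sum of four explicit terms. If the lower gradient is at least as heavy-tailed as the Hessian and $\epsilon\le\kappa^{-6}$, we prove that all four terms are necessary for every randomized algorithm, with the same powers of both $\kappa$ and $\epsilon$.
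\end{abstract}

\section{Introduction}
Bilevel models whose variables are covariance matrices, subspaces or orthogonal frames are naturally posed on manifolds. Let $\M$ and $\N$ be complete, connected, finite-dimensional Riemannian manifolds. We study
\begin{equation}\label{problem}
\begin{aligned}
&\min_{x\in\M}\ \Phi(x):=f(x,y^*(x))\\
&\text{ s.t. }\ \grad_y g(x,y^*(x))=0,
\end{aligned}
\end{equation}
where $y^*:\M\to\N$ is a continuous branch of nondegenerate critical points of $g(x,\cdot)$. Only unbiased estimates of the derivatives of $f$ and $g$ are available, as happens when $f=\E[F(\cdot;\xi)]$ and $g=\E[G(\cdot;\zeta)]$. If $g(x,\cdot)$ is geodesically strongly convex, then $y^*(x)$ is its minimizer and \eqref{problem} is the problem of \citet{LM}. The formulation also allows $y^*(x)$ to be a saddle point, or an eigenvector belonging to a simple eigenvalue. In the latter case $\N$ is compact and carries no nonconstant convex function.

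The goal is a point with $\|\grad\Phi(x)\|^2\le\epsilon$. Following \citet{LM}, we count upper gradients $\operatorname{Gc}(F,\epsilon)$, lower gradients $\operatorname{Gc}(G,\epsilon)$, Jacobian-vector products $\operatorname{JV}(G,\epsilon)$ and Hessian-vector products $\operatorname{HV}(G,\epsilon)$, and we write $\kappa$ for the lower-level condition number. The left half of Table~\ref{table} lists the known bounds on manifolds. Their total is of order $\kappa^9\epsilon^{-2}$ times a curvature factor, which is finite only because the random iterates are assumed to stay bounded. \citet{LM} ask whether the dependence on curvature can be removed. For Euclidean spaces, \citet{CJZ} record a gap between $\tO(\kappa^9\epsilon^{-2})$ and $\Omega(\kappa^4\epsilon^{-2})$ for these oracles.

\begin{table}[ht]
\centering\small
\begin{tabular}{c||c|c||c|c}
\hline
Algorithm & RieSBO & RSHGD & RieTBO & RieTBO, convex samples\\
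\hline\hline
curvature bound & needed & needed & no & no\\
bounded iterates & assumed & assumed & proved & proved\\
\hline
$\operatorname{Gc}(F,\epsilon)$ & $\kappa^5\epsilon^{-2}$ & $\kappa^5\epsilon^{-2}$ & $\kappa^4\epsilon^{-2}$ & $\kappa^4\epsilon^{-2}$\\
$\operatorname{Gc}(G,\epsilon)$ & $\kappa^9\epsilon^{-2}$ & $\kappa^9\epsilon^{-2}$ & $\kappa^7\epsilon^{-1.5}$ & $\kappa^{6.5}\epsilon^{-1.5}$\\
$\operatorname{JV}(G,\epsilon)$ & $\kappa^5\epsilon^{-2}$ & $\kappa^5\epsilon^{-2}$ & $\kappa^5\epsilon^{-2}$ & $\kappa^5\epsilon^{-2}$\\
$\operatorname{HV}(G,\epsilon)$ & $\kappa^6\epsilon^{-2}$ * & Hessian inverses & $\kappa^7\epsilon^{-2}$ & $\kappa^6\epsilon^{-2}$\\
\hline
\end{tabular}

{\footnotesize * This count needs more than bounded variance; see Remark~\ref{rmk_compare}.}
\caption{Finite-variance complexities of RieSBO \citep{LM}, RSHGD \citep{Han} and Algorithm~\ref{algo}, omitting logarithms and curvature factors. The last column assumes smooth convex lower-level samples and $\epsilon\le1/\kappa$.}
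\label{table}
\end{table}

\subsection{Main results}
Suppose that the noise in the upper gradient, the lower gradient and the second derivatives has bounded moments of orders $p_f,p_g,p_h\in(1,2]$, respectively. Throughout the paper we write
\[
a=\frac{p_f}{p_f-1},\qquad b=\frac{p_g}{p_g-1},\qquad c=\frac{p_h}{p_h-1},\qquad \eta=\sqrt\epsilon,
\]
and
\begin{equation}\label{rate}
\CC:=\frac{\kappa^2}{\eta^2}\Big(\frac{\kappa}{\eta}\Big)^{a}
+\frac{\kappa^3}{\eta^2}\Big(\frac{\kappa^2}{\eta}\Big)^{c}
+\frac{\kappa^4}{\eta^2}\Big(\frac{\kappa^3}{\eta}\Big)^{b-b/c}
+\Big(\frac{\kappa^3}{\eta}\Big)^{b}.
\end{equation}

Theorem~\ref{thm_upper} shows that RieTBO stops at an $\epsilon$-stationary point, with high probability, after $\tO(\CC)$ oracle calls. The bound involves no curvature, injectivity radius or dimension, and the lower Hessian may be indefinite. The assumptions are imposed only on a tube around the graph of $y^*$, and we prove that the iterates stay in this tube. For finite variance, $\CC=\Theta(\kappa^7\epsilon^{-2})$. This improves the total in \citet[Theorem 5.1]{LM} by a factor $\kappa^2$ and answers their question on curvature.

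The algorithm measures lower-level progress by the residual $\grad_yg$. The residual obeys an exact differential equation along the path of the iterates, so it can be both estimated and reduced using parallel transport along that one path. The proof never compares geodesic triangles, which is where curvature enters the earlier analyses. Unlike RieSBO, the method uses mini-batches and parallel transport.

Theorem~\ref{thm_lower} shows that $\CC/\operatorname{polylog}(\kappa)$ calls are necessary when $p_g\le p_h$ and $\epsilon\le\kappa^{-6}$. The hard instances are Euclidean and globally strongly convex at the lower level. In this range, therefore, neither curvature nor an indefinite lower Hessian raises the worst-case complexity by more than logarithmic factors. For $p_f=p_h=2$ and fixed large $\kappa$, the optimal rate is $\epsilon^{-\max\{2,b/2\}}$ up to logarithms. The rate $\epsilon^{-2}$ thus survives infinite-variance lower gradients exactly when $p_g\ge4/3$.

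\subsection{Related works}
\textbf{Bilevel optimization}. The standard Euclidean analyses with second-order products are due to \citet{GW}, \citet{JYL} and \citet{CSY}. With stochastic gradients alone, the optimal rate is $\epsilon^{-3}$ \citep{PY}, and \citet{Zhang} obtain $\widetilde\Theta(\kappa^{11}\epsilon^{-3})$. Several of our devices appear in these works. \citet{Zhang} reuse an upper-gradient estimate over many steps and obtain the term $\kappa^4\epsilon^{-2}$. Their lower bound uses monotone chains with a penalty on negative coordinates, arranged in a recursive hierarchy with disjoint selectors. Lemma~\ref{lem_hess} follows the same plan, with a different hierarchy and an explicit lower-level function whose Hessian can be masked by noise. \citet{PY} encode a hard function in a scalar lower-level variable, as we do. The underlying chain method is that of \citet{CDHS} and \citet{Arj23}.

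\textbf{Optimization on Riemannian manifolds}. Besides \citet{LM} and \citet{Han}, bilevel problems on manifolds are treated by \citet{DCS} with a first-order penalty method and by \citet{SXJ} with adaptive stepsizes. All four assume a geodesically strongly convex lower level. \citet{Cai} use a gradient norm to obtain curvature-independent rates for monotone games. Local assumptions matter on manifolds: on a hyperbolic ball the condition number of any strongly convex function grows with the radius \citep{HM,CB}, so smoothness and strong convexity cannot both hold globally.

\textbf{Heavy-tailed noise and gradient tracking}. Updating a gradient estimate by stochastic Hessian-vector products is the technique of \citet{Arj20}. For single-level problems, \citet{SRF} clip these products to handle heavy tails, and \citet{Fradin} allow different indices for gradients and Hessians. \citet{LL} treat Euclidean bilevel problems with heavy-tailed first-order oracles.

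\section{Preliminaries on Riemannian Optimization and Robust Means}
We write $z=(x,y)$ and give $\M\times\N$ the product metric. For a piecewise $C^1$ curve $\gamma$, let $P_t$ denote parallel transport along $\gamma$ from $\gamma(0)$ to $\gamma(t)$. It is an isometry and acts separately on the two factors.

\begin{definition}[Lipschitz tensor fields]
A tensor field is $1$-Lipschitz on a set if, along every piecewise $C^1$ curve in that set, its expression in a parallel orthonormal frame is $1$-Lipschitz in arc length. Linear maps are measured in operator norm.
\end{definition}

The usual global definition, with transport along minimizing geodesics, implies this one. Indeed, on a compact curve the transports along a subarc of length $t$ and along its chord differ by $\OO(t^2)$, and this error disappears under subdivision.

\begin{definition}[Residual, Hessian and cross-derivative]
Put $r(z)=\grad_yg(z)\in\T_y\N$. Let $H(z):\T_y\N\to\T_y\N$ be the Riemannian Hessian of $g(x,\cdot)$. Let $J(z)=\D_xr(z):\T_x\M\to\T_y\N$ be the cross-derivative, with adjoint $J^*(z)$.
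\end{definition}

The covariant derivative of $r$ along $\gamma=(\gamma_x,\gamma_y)$ is $J\dot\gamma_x+H\dot\gamma_y$. Hence
\begin{equation}\label{ftc}
P_1^{-1}r(\gamma(1))-r(\gamma(0))=\int_0^1P_t^{-1}\big(J(\gamma(t))\dot\gamma_x(t)+H(\gamma(t))\dot\gamma_y(t)\big)\,dt .
\end{equation}

For a random vector $X$, let $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$ and $[X]_\tau=X\,\mathbf 1\{\|X\|\le\tau\}$. We use the following standard truncation bound.

\begin{lemma}\label{lem_trunc}
Let $p\in(1,2]$, $q=p/(p-1)$ and $\Lambda>0$. Let $X_1,\dots,X_n$ be adapted random vectors in a Euclidean space with $\E[\|X_i\|^p\mid\mathcal F_{i-1}]\le s^p$, and put $\tau=s(n/\Lambda)^{1/p}$. With probability at least $1-2e^{-\Lambda}$,
\[
\max_{k\le n}\Big\|\sum_{i\le k}\big([X_i]_\tau-\E[X_i\mid\mathcal F_{i-1}]\big)\Big\|\le4s\,n^{1/p}\Lambda^{1/q}.
\]
\end{lemma}
\begin{proof}
Truncation changes the conditional means by at most $ns^p\tau^{1-p}=\tau\Lambda$ in total. The centered truncated vectors have norm at most $A=2\tau$, and their conditional second moments sum to at most $V=ns^p\tau^{2-p}=\tau^2\Lambda$. By the Bernstein form of \citet[Theorem 3.4]{Pinelis}, a Hilbert-space martingale with these two bounds ever reaches norm $t$ with probability at most $2\exp(-t^2/(2V+2At/3))$. Take $t=3\tau\Lambda$.
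\end{proof}

Given $\Lambda$, let $\Mean(X;s,t)$ be the average of $n=\lceil\Lambda(4s/t)^q\rceil$ independent copies of $[X]_\tau$. Here $\tau=s(n/\Lambda)^{1/p}$, and $p$ is the tail index of the oracle that produces $X$. We call the estimate \emph{valid} if $\|X\|_{L^p}\le s$, and \emph{accurate} if it is within $t$ of $\E X$. By Lemma~\ref{lem_trunc}, a valid estimate is accurate with probability at least $1-2e^{-\Lambda}$.

\section{Hypergradient estimation without lower-level convexity}
Fix $D\in(0,\infty]$ and define the tube $\U=\{(x,y):\dist(y,y^*(x))\le D\}$. We take $f$ to be $C^1$ and $g$ to be $C^2$ near $\U$. We divide $f$ and $g$ by the largest of the smoothness, noise and initialization bounds, so that all of these become $1$. For a $\mu$-strongly convex lower level, $\kappa\ge1$ below is then that largest bound divided by $\mu$. This agrees with the convention of \citet{LM}, who treat every constant other than $\mu$ as $\OO(1)$.

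\begin{assumption}[Nondegeneracy]\label{ass_nondeg}
On $\U$, $\|H^{-1}\|\le\kappa$ and $\dist(y,y^*(x))\le2\kappa\|r(x,y)\|$.
\end{assumption}

\begin{assumption}[Smoothness and initialization]\label{ass_smooth}
On $\U$, the fields $\grad f$, $H$ and $J$ have norm at most $1$ and are $1$-Lipschitz. The initial point $z^0\in\U$ satisfies $\Phi(x^0)-\inf\Phi\le1$ and $\|r(z^0)\|\le\bar r:=\min\{1,D/(4\kappa)\}$.
\end{assumption}

\begin{assumption}[Noise]\label{ass_noise}
At each $z\in\U$, the oracles return unbiased estimates $\grad F$, $\grad_yG$, $\hat Hv$, $\hat Ju$, $\hat J^*v$ of $\grad f$, $r$, $Hv$, $Ju$, $J^*v$, with fresh randomness at each call. They satisfy
\begin{gather*}
\|\grad F-\grad f\|_{L^{p_f}}\le1,\qquad \|\grad_yG-r\|_{L^{p_g}}\le1,\\
\|(\hat H-H)v\|_{L^{p_h}}\le\|v\|,\qquad\|(\hat J-J)u\|_{L^{p_h}}\le\|u\|,\qquad\|(\hat J^*-J^*)v\|_{L^{p_h}}\le\|v\|.
\end{gather*}
Outside $\U$ their answers are arbitrary.
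\end{assumption}

The second part of Assumption~\ref{ass_nondeg} is automatic in two cases. Apply \eqref{ftc} to a minimizing geodesic of length $l$ from $y^*(x)$ to $y$. If $H\succeq\kappa^{-1}I$, it gives $\|r\|\ge l/\kappa$. The setting of \citet{LM} is therefore covered, with $D=\infty$ and $p_f=p_g=p_h=2$. If $H$ is only invertible and $D\le1/\kappa$, it gives $\|r\|\ge l/\kappa-l^2/2\ge l/(2\kappa)$.

We also fix a number $\omega\in[1,\kappa]$ such that $\|(\hat H-H)v\|_{L^{p_h}}\le\omega\|Hv\|$ on $\U$. The value $\omega=\kappa$ is always allowed. It follows that
\begin{equation}\label{omega}
\|\hat Hv\|_{L^{p_h}}\le2\omega\|Hv\|.
\end{equation}

The first statement below is the implicit differentiation formula of \citet{LM} and \citet{Han}.

\begin{proposition}\label{prop}
Let $h=\grad_xf-J^*H^{-1}\grad_yf$ on $\U$. Then $\grad\Phi(x)=h(x,y^*(x))$. Moreover, $y^*$ is $\kappa$-Lipschitz, $\|\grad\Phi\|\le2\kappa$, and
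\begin{align}
\|h(z)-\grad\Phi(x)\|&\le8\kappa^3\|r(z)\|&&(z\in\U),\label{bias}\\
\Phi(\Exp_x(d))&\le\Phi(x)+\langle\grad\Phi(x),d\rangle+4\kappa^3\|d\|^2&&(d\in\T_x\M).\label{descent}
\end{align}
\end{proposition}
\begin{proof}
By the implicit function theorem, the continuous branch $y^*$ is $C^1$ with $\D y^*=-H^{-1}J$. This gives the formula and the first two bounds. In a parallel frame, $H^{-1}$ is $\kappa^2$-Lipschitz along any curve in $\U$. Hence $h$ is Lipschitz along such curves with constant $1+2\kappa+\kappa^2\le4\kappa^2$. A minimizing geodesic from $y^*(x)$ to $y$ and Assumption~\ref{ass_nondeg} give \eqref{bias}. For a unit-speed geodesic $\gamma$ in $\M$, the curve $(\gamma,y^*\circ\gamma)$ lies in $\U$ and has speed at most $2\kappa$. So $(\Phi\circ\gamma)'$ is $8\kappa^3$-Lipschitz, which gives \eqref{descent}.
\end{proof}

Since $H$ may be indefinite, we invert it through the normal equations. Fix $z\in\U$ and put $S=\lceil3\kappa^2\rceil$. Let $\Solve(0)=0$. For $u\ne0$, let $\Solve(u)=v_S$, where $v_0=0$ and
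\begin{equation}\label{solve}
\hat e_i=u-\Mean\Big(\hat Hv_i;\,4\omega\|u\|,\,\frac{\|u\|}{16(1+\ln S)}\Big),\qquad
v_{i+1}=v_i+\Mean\Big(\hat H\hat e_i;\,4\|u\|,\,\frac{\|u\|}{32\sqrt S}\Big).
\end{equation}
Below, $\tO$ hides powers of $\Lambda$ and $\ln(2\kappa/\eta)$, and constants that depend only on the tail indices.

\begin{lemma}\label{lem_solve}
$\Solve$ uses $\tO(\kappa^{2+c})$ Hessian-vector products. Each of its estimates is valid if the preceding ones are accurate. If all are accurate, then $\|H\,\Solve(u)-u\|\le\|u\|/4$.
\end{lemma}
\begin{proof}
Each of the $2S$ estimates takes $\tO(\kappa^c)$ samples. Let $e_i=u-Hv_i$, and write $\hat e_i=e_i+\xi_i$ and $v_{i+1}-v_i=H\hat e_i+\xi_i'$. Then
\[
e_{i+1}=(I-H^2)e_i-H^2\xi_i-H\xi_i'.
\]
The spectrum of $H^2$ lies in $[\kappa^{-2},1]$, and $t(1-t)^j\le1/(j+1)$ on $[0,1]$. Thus $\|(I-H^2)^jH^2\|\le(j+1)^{-1}$ and $\|(I-H^2)^jH\|\le(j+1)^{-1/2}$. Over $j<S$, these bounds sum to at most $1+\ln S$ and $2\sqrt S$. So, as long as the estimates are accurate,
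\[
\|e_i-(I-H^2)^iu\|\le\|u\|/8.
\]
In particular $\|Hv_i\|\le2\|u\|$ and $\|\hat e_i\|\le2\|u\|$. Validity follows from \eqref{omega} and Assumption~\ref{ass_noise}. Finally, $\|e_S\|\le(e^{-3}+1/8)\|u\|\le\|u\|/4$.
\end{proof}

Let $\eta\le1$, $\nu=\eta/(64\kappa)$ and $S'=\lceil\log_4(4/\nu)\rceil$. Given an estimate $\hat f=(\hat f_x,\hat f_y)$ of $\grad f(z)$, start from $v=0$, apply the update on the left $S'$ times, and then form $\hat h$:
\begin{equation}\label{hyper}
v\leftarrow v+\Solve\big(\hat f_y-\Mean(\hat Hv;8\omega,\nu/4)\big),\qquad
\hat h=\hat f_x-\Mean(\hat J^*v;8\kappa,\kappa\nu).
\end{equation}
The expensive high-accuracy products are needed only $S'$ times.

\begin{lemma}\label{lem_hyper}
Procedure \eqref{hyper} uses $\tO((\omega\kappa/\eta)^c+\kappa^{2+c})$ Hessian-vector products and $\tO((\kappa/\eta)^c)$ Jacobian-vector products. Suppose $\|\hat f-\grad f(z)\|\le2\nu$. Then each estimate is valid if the preceding ones are accurate. If all are accurate, then $\|\hat h-h(z)\|\le\eta/8$.
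\end{lemma}
\begin{proof}
The counts follow from Lemma~\ref{lem_solve} and the definition of $\Mean$. Let $e=\hat f_y-Hv$, so that initially $\|e\|\le2$. After one update with accurate estimates, the new residual has norm at most
\[
\nu/4+(\|e\|+\nu/4)/4=\|e\|/4+5\nu/16.
\]
Hence $\|e\|\le2$, $\|Hv\|\le4$ and $\|v\|\le4\kappa$ throughout, which gives validity. At the end, $\|e\|\le2\cdot4^{-S'}+5\nu/12\le\nu$. Therefore
\[
\|\hat h-h(z)\|\le2\nu+\kappa\nu+\|J^*H^{-1}(Hv-\grad_yf)\|\le2\nu+\kappa\nu+3\kappa\nu\le\eta/8.\qedhere
\]
\end{proof}

\section{Stochastic Algorithm RieTBO and Its Convergence}
Each iteration of RieTBO (Algorithm~\ref{algo}) moves one variable. If the estimated residual $\hat r$ is large, a short Newton step in $y$ reduces it. Otherwise $x$ takes a normalized hypergradient step. For a failure probability $\beta\in(0,1)$, set
\[
\delta=\frac{\eta}{600\kappa^3},\qquad K=\Big\lceil\frac{20}{\delta\eta}\Big\rceil,\qquad m=\Big\lceil\frac{\delta^{-b/c}}{\omega}\Big\rceil,\qquad\Lambda=\ln\frac{2K(S'+1)(2S+5)}{\beta},
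\]
and, for $w\in\{1,\omega\}$,
\[
n_w=\lceil\Lambda(64w)^cm^{c-1}\rceil,\qquad\tau_w=4w\delta\,(mn_w/\Lambda)^{1/p_h}.
\]
For a step $\gamma:[0,1]\to\M\times\N$, a \emph{tracking sample} is
\begin{equation}\label{sample}
X=P_t^{-1}\big(\hat J(\gamma(t))\dot\gamma_x(t)+\hat H(\gamma(t))\dot\gamma_y(t)\big),\qquad t\sim\mathrm{Unif}[0,1].
\end{equation}
One of the two velocities is zero, so a sample costs one oracle call. If $\gamma$ lies in $\U$, its mean is \eqref{ftc}.

\begin{algorithm}[ht]
\caption{{\bf Rie}mannian {\bf T}racking for {\bf B}ilevel {\bf O}ptimization ({\bf RieTBO})}\label{algo}
\SetKwInOut{Input}{input}
\Input{$z^0=(x^0,y^0)$, $\epsilon$, $\beta$, $\kappa$, $\omega$, tail indices $p_f,p_g,p_h$}
\For{$k=0,1,\dots,K-1$}{
\lIf{$m$ divides $k$}{$\hat r\leftarrow\Mean(\grad_yG(z^k);2,\delta/2)$}
\lIf{$\lceil\kappa\rceil$ divides $k$}{$\hat f\leftarrow\Mean(\grad F(z^k);2,\nu)$}
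\eIf{$\|\hat r\|>8\delta$}{
Lower step: $d\leftarrow\Solve(-\delta\hat r/\|\hat r\|)$, \ $\gamma(t)=(x^k,\Exp_{y^k}(td))$, \ $w\leftarrow\omega$\;
}{
Compute $\hat h$ at $z^k$ by \eqref{hyper}\;
\lIf{$\|\hat h\|\le3\eta/4$}{\Return $x^k$}
Upper step: $d\leftarrow-\delta\hat h/\|\hat h\|$, \ $\gamma(t)=(\Exp_{x^k}(td),y^k)$, \ $w\leftarrow1$\;
}
Draw independent tracking samples $X_1,\dots,X_{n_w}$ by \eqref{sample}\;
$z^{k+1}\leftarrow\gamma(1)$, \ $\hat r\leftarrow P_1\big(\hat r+\frac1{n_w}\sum_i[X_i]_{\tau_w}\big)$, \ $\hat f\leftarrow P_1\hat f$\;
}
\Return $x^K$\;
\end{algorithm}

\begin{theorem}\label{thm_upper}
Let Assumptions~\ref{ass_nondeg}--\ref{ass_noise} hold and let $0<\epsilon\le\min\{1,\kappa^4D^2\}$. With probability at least $1-\beta$, every query of RieTBO lies in $\U$ and its output satisfies $\|\grad\Phi(x)\|^2\le\epsilon$. With $\Xi=(\kappa^3/\eta)^{b-b/c}$, every run obeys the following bounds.
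\begin{itemize}
\item Gradients:
\[
\operatorname{Gc}(F,\epsilon)=\tO\Big(\frac{\kappa^2}{\eta^2}\Big(\frac\kappa\eta\Big)^a\Big),\qquad
\operatorname{Gc}(G,\epsilon)=\tO\Big(\Big(\frac{\kappa^3}\eta\Big)^b+\frac{\kappa^3}{\eta^2}\,\omega\,\Xi\Big).
\]
\item Jacobian- and Hessian-vector products:
\[
\operatorname{JV}(G,\epsilon)=\tO\Big(\frac{\kappa^3}{\eta^2}\Big[\Big(\frac\kappa\eta\Big)^c+\omega^{1-c}\,\Xi\Big]\Big),\qquad
\operatorname{HV}(G,\epsilon)=\tO\Big(\frac{\kappa^3}{\eta^2}\Big[\Big(\frac{\omega\kappa}\eta\Big)^c+\kappa^{2+c}+\omega\,\Xi\Big]\Big).
\]
\end{itemize}
The total is $\tO(\CC)$, and the hidden factors do not depend on $\M$ or $\N$. The choice $\beta=\epsilon/(4\kappa^2)$ gives $\E\|\grad\Phi(x)\|^2\le2\epsilon$.
\end{theorem}

The proof rests on two lemmas. The first is deterministic and describes one iteration.

\begin{lemma}\label{lem_step}
Suppose that, after the refreshes in iteration $k$,
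\begin{equation}\label{invariant}
z^k\in\U,\qquad\|r(z^k)\|\le\bar r,\qquad\|\hat r-r(z^k)\|\le\delta,\qquad\|\hat f-\grad f(z^k)\|\le2\nu,
\end{equation}
and that the calls to $\Mean$ in this iteration are accurate. If the algorithm returns, then $\|\grad\Phi(x^k)\|\le\eta$. Otherwise $\gamma$ lies in $\U$, $\|r(z^{k+1})\|\le\bar r$, the tracking samples satisfy $\|X\|_{L^{p_h}}\le4w\delta$, and:
\begin{enumerate}
\item a lower step has $\|r(z^{k+1})\|\le\|r(z^k)\|-\delta/3$;
\item an upper step has $\|r(z^{k+1})\|\le\|r(z^k)\|+\delta$ and $\Phi(x^{k+1})\le\Phi(x^k)-\delta\eta/4$.
\end{enumerate}
In both cases $\gamma$ has length at most $2\kappa\delta$.
\end{lemma}
\begin{proof}
The bound on $\epsilon$ gives $10\delta\le\bar r$ and $2\kappa\delta\le D/2$. Assumption~\ref{ass_nondeg} gives $\dist(y^k,y^*(x^k))\le D/2$. In a lower step, Lemma~\ref{lem_solve} gives $\|H(z^k)d\|\le5\delta/4$, so $\|d\|\le2\kappa\delta$. In an upper step, $x$ moves by at most $\delta$ and $y^*(x)$ by at most $\kappa\delta$. In both cases $\gamma$ stays in $\U$.

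Consider a lower step and write $r=r(z^k)$, so that $\|r\|\ge7\delta$. We have
\[
\Big\|\frac{\hat r}{\|\hat r\|}-\frac r{\|r\|}\Big\|\le\frac{2\delta}{\|\hat r\|}\le\frac14,\qquad
\|P_t^{-1}H(\gamma(t))P_td-H(z^k)d\|\le\|d\|^2\le\frac{\delta}{150}.
\]
By \eqref{ftc} and Lemma~\ref{lem_solve},
\[
\|r(z^{k+1})\|\le\Big\|r-\delta\frac r{\|r\|}\Big\|+\frac\delta4+\frac\delta4+\frac\delta{150}\le\|r\|-\frac\delta3.
\]
Also $\|H(\gamma(t))P_td\|\le2\delta$, so \eqref{omega} gives $\|X\|_{L^{p_h}}\le4\omega\delta$.

In the other branch, $\|r(z^k)\|\le9\delta$. By \eqref{bias} and Lemma~\ref{lem_hyper},
\[
\|\hat h-\grad\Phi(x^k)\|\le72\kappa^3\delta+\eta/8\le\eta/4.
\]
This proves the claim on the returned point. If $\|\hat h\|>3\eta/4$, then \eqref{descent} gives
\[
\Phi(x^{k+1})-\Phi(x^k)\le-\delta\eta/2+4\kappa^3\delta^2\le-\delta\eta/4.
\]
Finally, \eqref{ftc} gives $\|r(z^{k+1})\|\le\|r(z^k)\|+\delta\le10\delta\le\bar r$, and Assumption~\ref{ass_noise} gives $\|X\|_{L^{p_h}}\le2\delta$.
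\end{proof}

The second lemma shows that the hypotheses of the first persist.

\begin{lemma}\label{lem_good}
With probability at least $1-\beta$, all calls to $\Mean$ are accurate and \eqref{invariant} holds in every executed iteration.
\end{lemma}
\begin{proof}
An \emph{epoch} consists of the at most $m$ iterations from one refresh of $\hat r$ to the next. Identify all lower tangent spaces with $\T_{y^0}\N$ by parallel transport along the path of the iterates. For each step, this isometry is determined before the tracking samples are drawn. In each epoch, consider the running sum of the errors $n_w^{-1}\sum_i([X_i]_{\tau_w}-\E X_i)$ over the lower steps, and the corresponding sum over the upper steps. Here $\E X_i$ is conditional on the past. A \emph{failure} occurs when a call to $\Mean$ is inaccurate, or when one of these sums exceeds $\delta/4$ in norm at the end of a step.

Before the first failure, \eqref{invariant} holds by induction. Its first two parts follow from Lemma~\ref{lem_step}. By \eqref{ftc}, $\hat r-r(z^k)$ is the error of the last refresh plus the two running sums, so its norm is at most $\delta/2+\delta/4+\delta/4$. Since the last refresh of $\hat f$, the path has length at most $2\kappa^2\delta\le\nu$, which gives the fourth part. Together with Lemmas~\ref{lem_solve} and~\ref{lem_hyper}, this shows that every call to $\Mean$ begun before the first failure is valid. Each such call fails with conditional probability at most $2e^{-\Lambda}$.

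Now fix an epoch and a type of step. List its tracking samples in order, replace by zero those drawn after the first failure, and pad the list with zeros to length $mn_w$. Let $\mathcal F_{i-1}$ be the history just before the $i$th sample is drawn. By Lemma~\ref{lem_step}, Lemma~\ref{lem_trunc} applies with $s=4w\delta$. Except with probability $2e^{-\Lambda}$, the running sum stays below
\[
\frac{16w\delta\,(mn_w)^{1/p_h}\Lambda^{1/c}}{n_w}=16w\delta\Big(\frac{m^{c-1}\Lambda}{n_w}\Big)^{1/c}\le\frac\delta4.
\]
There are at most $K(S'+1)(2S+5)$ calls and running sums in all. A union bound over the source of the first failure finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_upper}]
Work on the event of Lemma~\ref{lem_good}. Lower steps leave $\Phi$ unchanged, so by Lemma~\ref{lem_step} the number $K_x$ of upper steps is at most $4/(\delta\eta)$. The residual norm starts at most $1$ and is nonnegative, so there are at most $3/\delta+3K_x$ lower steps. The total is at most $19/(\delta\eta)<K$. Hence the algorithm returns inside the loop, at a point with $\|\grad\Phi\|\le\eta$. The bound in expectation follows from $\|\grad\Phi\|\le2\kappa$.

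All batch sizes are deterministic, and $K=\OO(\kappa^3/\eta^2)$. There are $\OO(K/\kappa)$ refreshes of $\hat f$, each of cost $\tO((\kappa/\eta)^a)$. There are at most $1+K\omega\delta^{b/c}$ refreshes of $\hat r$, each of cost $\tO(\delta^{-b})$. Since $m^{c-1}=\OO(1+\omega^{1-c}\,\Xi)$, tracking costs $\tO(1+\omega^{1-c}\,\Xi)$ Jacobian-vector products per upper step and $\tO(\omega^c+\omega\,\Xi)$ Hessian-vector products per lower step. Adding $K$ times the costs in Lemma~\ref{lem_hyper} gives the four counts. Their sum is $\tO(\CC)$, because $\omega\le\kappa$ and $2+c\le2c$.
\end{proof}

\begin{remark}\label{rmk_compare}
Taking $a=b=c=2$ and $\omega=\kappa$ gives the column RieTBO of Table~\ref{table}. If $0\preceq\hat H\preceq I$ almost surely, then $\E\|\hat Hv\|^2\le\langle v,Hv\rangle\le\kappa\|Hv\|^2$. So $\omega=\sqrt\kappa$ is allowed, which gives the last column. The count $\operatorname{HV}=\OO(\kappa^6\epsilon^{-2})$ stated for RieSBO rests on a second-moment bound for a Neumann product, and that bound needs some restriction of this kind. In one dimension with $\hat H=\kappa^{-1}\pm1$, for example, $\E(1-\hat H)^2>1$, and the second moment of the product grows exponentially in its length.
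\end{remark}

\section{Lower Bound and Optimality of RieTBO}

\begin{theorem}\label{thm_lower}
Let $p_g\le p_h$. There are $\kappa_0$ and $C$, depending only on the tail indices, such that the following holds for $\kappa\ge\kappa_0$ and $0<\epsilon\le\kappa^{-6}$. For every randomized algorithm that makes at most $\CC/(\ln\kappa)^C$ oracle calls, there is an instance of Assumptions~\ref{ass_nondeg}--\ref{ass_noise} on which its output has $\E\|\nabla\Phi(x)\|^2\ge2\epsilon$. The instance is Euclidean, with $D=\infty$ and $H\succeq\kappa^{-1}I$. The conclusion holds even if every call returns estimates of $\nabla f$, $\nabla g$ and the full matrix $\nabla^2g$.
\end{theorem}

We first set up a common framework and then build three families of instances. Apart from $\kappa,\eta,a,b,c$ and the problem data, notation is local to this section. We assume $\eta\le\kappa^{-3}$ and put
\[
\mu=1/\kappa,\qquad\alpha=4\eta/\kappa,\qquad\lambda=\alpha/\kappa.
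\]
We write $A\lesssim B$ for $A\le(\ln\kappa)^{\OO(1)}B$, and $o(1)$ refers to $\kappa\to\infty$. Both are uniform in $\eta$ and in the dimension. All instances start at the origin. An instance is \emph{admissible} if $g$ is $\mu/2$-strongly convex in the lower variable and the bounds in Assumptions~\ref{ass_smooth} and~\ref{ass_noise} hold globally with $\lesssim$ in place of $\le$.

The lower variable $Y$ consists of a block $y$ of the same dimension as $x$, and possibly of further blocks. We always take
\begin{equation}\label{gform}
g(x,Y)=\tfrac\mu2\|Y\|^2-\langle x,y\rangle+\mu Q(Y),\qquad\|\D Q(0)\|\lesssim1,\quad\|\D^2Q\|=o(1),\quad\|\D^3Q\|\lesssim\kappa.
\end{equation}
These three bounds give all the regularity required of $g$.

Fix smooth, nonnegative, nondecreasing functions $\Gamma,\theta,W$ on $\RR$, each with compactly supported derivative, such that
\[
\Gamma=0\text{ on }(-\infty,\tfrac12],\quad\Gamma=1\text{ on }[1,\infty),\quad\theta(s)=2+s\text{ on }[-1,1],\quad W(s)=\Gamma(2s)e^s\text{ for }s\le4.
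\]
Then $W'\ge W$ on $(-\infty,4]$ and $W\ge1$ on $[\frac12,\infty)$. We use three further functions.
\begin{itemize}
\item The cutoff $\rho_R(v)=(1-\Gamma(\|v\|/(2R)))v$. It equals $v$ for $\|v\|\le R$, has norm at most $2R$, and satisfies $\|\D^p\rho_R\|=\OO(R^{1-p})$ for $p\le3$ in every dimension.
\item The Huber function $\hub_R(t)$, equal to $t^2/(2R)$ for $0\le t\le R$ and to $t-R/2$ for $t\ge R$.
\item The penalty $N_R(s)=\hub_{R/2}(\dist(s,[-R/2,\infty)^T))$ on $\RR^T$, a Moreau envelope of a distance function. Its gradient is $(2/R)$-Lipschitz, nonpositive, and supported on the coordinates below $-R/2$. The gradient has norm at most $1$, with equality if some $s_i\le-R$.
\end{itemize}

\begin{definition}[Chain]
Let $\ell_1,\dots,\ell_T>0$ be scales and $\tau>0$ a threshold. Put $O_j=\{s\in\RR^T:|s_i|<\tau\text{ for all }i>j\}$. A coordinatewise nondecreasing $C^1$ function $V$ is \emph{steep} at $s$ if either $\partial_iV(s)\ge1$ for some $i$ with $s_i\le4\ell_i$, or $\sum_{i:s_i<0}(\partial_iV(s))^2\ge1$. It is a \emph{chain} if it is steep on $O_{T-1}$ and, on each $O_j$, does not depend on $s_{j+2},\dots,s_T$.
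\end{definition}

To hide a chain, take $y=(y_1,\dots,y_T)$ with $y_i\in\RR^d$, and unit vectors $u_i\in\RR^d$. Split the indices into one or two groups $\GG$. Choose $B\ge\alpha\max\{1,\sup\|\D\rho_1\|\cdot\sup\|\nabla V\|\}$ independently of $d$, and set
\begin{gather*}
R_\GG=\frac{16B}\alpha\max_{i\in\GG}\ell_i,\qquad\hat y_\GG=\rho_{R_\GG}(y_\GG),\qquad s_i(y)=\langle u_i,\hat y_i\rangle,\\
\Psi(y)=P(y)-\alpha V(s(y)),\qquad P(y)=2B\sum_\GG\hub_{R_\GG}(\|y_\GG\|).
\end{gather*}
In every group below, $\max_{i\in\GG}\ell_i\ge\alpha$, so $B/R_\GG\le1/16$. A superscript $[j]$ on a function means that $u_i$ is replaced by $0$ for all $i>j$.

\begin{lemma}\label{lem_hide}
Let $(f,g)$ be a family indexed by $u=(u_1,\dots,u_T)$ with $\Phi(x)=\Psi(\kappa x)$. Let $\PP$ be a set of $n\ge1$ indices and let $\pi\in(0,1]$. Suppose that, for each $0\le j<T$, on the open set $\{s(y)\in O_j\}$ we have $(f,g)=(f^{[j+1]},g^{[j+1]})$ and, if $j+1\in\PP$,
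\begin{equation}\label{signal}
\|\D(f-f^{[j]})\|\lesssim\pi^{1/a},\qquad\|\D(g-g^{[j]})\|\lesssim\pi^{1/b},\qquad\|\D^2(g-g^{[j]})\|\lesssim\pi^{1/c}.
\end{equation}
Then there is an oracle with admissible noise such that, for large $d$, every algorithm with $N\le n/(4\pi)$ calls has $\E\|\nabla\Phi(x)\|^2\ge2\eta^2$ for some $u$.
\end{lemma}
\begin{proof}
We first show that $|s_T(y)|<\tau$ implies $\|\nabla\Psi(y)\|\ge\alpha/2$. If some $\|y_\GG\|\ge R_\GG$, then $\|\nabla\Psi\|\ge2B-B\ge\alpha$. Otherwise $\hat y=y$ locally, and the derivative of $\Psi$ along $u_i$ in block $i$ is $2Bs_i/R_\GG-\alpha\,\partial_iV$. The first term is at most $\alpha/2$ if $s_i\le4\ell_i$, and it is negative if $s_i<0$. Steepness gives the claim. Thus $\|\nabla\Phi(x)\|\ge2\eta$ whenever $|s_T(\kappa x)|<\tau$.

At the $t$th query, let $j$ be the least index with $s(y)\in O_j$, and draw $\xi_t\sim\mathrm{Bernoulli}(\pi)$. If $j+1\in\PP$, the oracle returns the derivatives of
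\[
(f^{[j]},g^{[j]})+\frac{\xi_t}\pi\big(f-f^{[j]},\,g-g^{[j]}\big).
\]
Otherwise it returns exact derivatives. It is unbiased. Since $\|\xi_t/\pi-1\|_{L^p}\le2\pi^{1/p-1}$, \eqref{signal} gives the noise bounds.

Draw the $u_i$ independently and uniformly from the sphere. By Markov's inequality, $\sum_{t\le N}\xi_t<n$ with probability at least $3/4$. Condition on such coins and on the seed of the algorithm. Write $\PP=\{i_1<\dots<i_n\}$ and $J_t=i_{1+\xi_1+\dots+\xi_{t-1}}-1<T$. Regard the output $x$ as query $N+1$, with $y=\kappa x$.

Consider a simulated run in which call $t$ computes $j$ from $s_1,\dots,s_{J_t}$ alone and uses $(f^{[j+1]},g^{[j+1]})$ in place of $(f,g)$. Its answer depends only on the query and on $u_1,\dots,u_{J_{t+1}}$. This is clear if $j<J_t$. If $j=J_t$, then $j+1\in\PP$, and $u_{j+1}$ is used only when $\xi_t=1$. By induction, simulated query $t$ is independent of the $u_i$ with $i>J_t$. For each such $i$, Chebyshev's inequality gives
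\[
\mathbb P(|s_i|\ge\tau)\le\frac{4\max_\GG R_\GG^2}{d\tau^2}.
\]
For large $d$, with probability at least $3/4$ none of these at most $(N+1)T$ events occurs. The real and simulated runs then coincide, and the output has $|s_T(\kappa x)|<\tau$. Overall this has probability at least $1/2$. Averaging over $u$ proves the lemma.
\end{proof}

The first two families use the same chain. For scales with $\ell_i\ge\alpha$ and $\ell_i\le2\ell_{i-1}$, put $\tau=\alpha/4$ and
\begin{equation}\label{simple}
V(s)=\sum_{i=1}^T\ell_i\,\Gamma_i\,\theta(s_i/\ell_i)-N_\alpha(s),\qquad\Gamma_1=1,\quad\Gamma_i=\Gamma(s_{i-1}/\ell_{i-1}).
\end{equation}
If some $s_i\le-\alpha$, the penalty makes $V$ steep. At any other point of $O_{T-1}$, the first $i$ with $s_i<\ell_i$ has $\partial_iV\ge1$. On $O_j$ we have $\Gamma_i=0$ for $i\ge j+2$. So $V$ is a chain. Each term of the sum involves two consecutive coordinates, so $\|\nabla V\|=\OO(\sqrt T)$ and $\nabla V$ is $\OO(1/\alpha)$-Lipschitz. Take $B$ to be a large constant times $\alpha\sqrt T$. Then
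\begin{equation}\label{simplebounds}
\|\nabla\Psi\|=\OO(B),\qquad\operatorname{Lip}(\nabla\Psi)=\OO(1),\qquad\Psi(0)-\inf\Psi=\OO\Big(\alpha\sum_i\ell_i\Big).
\end{equation}

\begin{lemma}[Upper-gradient noise]\label{lem_f}
There is an admissible family as in Lemma~\ref{lem_hide} with $n/\pi\gtrsim\kappa^2\eta^{-2}(\kappa/\eta)^a$.
\end{lemma}
\begin{proof}
Use \eqref{simple} with $T=\lceil\alpha^{-2}\rceil$, all $\ell_i=\alpha$, and one group. Let $Y=y$, $Q=0$ and $f=\Psi(y)$, so that $y^*(x)=\kappa x$. The regularity bounds follow from \eqref{simplebounds}. On $\{s(y)\in O_j\}$, the difference $f-f^{[j]}=-\alpha\Gamma_{j+1}s_{j+1}$ has gradient $\OO(\alpha)$. Take $\PP=\{1,\dots,T\}$ and $\pi=\alpha^a$.
\end{proof}

In the next family, a change of size $\mu\lambda\asymp\eta/\kappa^3$ in the lower gradient shifts an auxiliary variable by $\lambda$. A cubic coupling that does not depend on $u$ turns this shift into a hypergradient of size $\eta$. These signals are switched on over long distances, so that their Hessians are small.

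\begin{lemma}[Lower-gradient noise]\label{lem_g}
There is an admissible family as in Lemma~\ref{lem_hide} with
\[
n/\pi\gtrsim\kappa^4\eta^{-2}(\kappa^3/\eta)^{b-b/c}+(\kappa^3/\eta)^b.
\]
\end{lemma}
\begin{proof}
Put $\delta=\mu\lambda$ and $\pi=\delta^b$. Choose $\ell_*=2^k\alpha$ in $[\delta^{1-b/c},2\delta^{1-b/c})$. Since $b\ge c$, we have $\ell_*\ge1$. Let $n=1+\lfloor1/(\alpha\ell_*)\rfloor$. Use \eqref{simple} with the scales $(\alpha,2\alpha,4\alpha,\dots,\ell_*)$ repeated $n-1$ times and followed by one more $\alpha$. Then $\alpha\sum_i\ell_i=\OO(1)$ and $T=\OO(\alpha^{-1}\ln(1/\alpha))$. Let $\PP$ be the set of the $n$ indices of scale $\alpha$. The groups are $\PP$ and its complement, if that is nonempty. The radius of the complement is at least $\ell_*$. Since $\alpha\le4\kappa^{-4}$, the radius $R=R_\PP=16B$ satisfies
\[
\alpha\sqrt n\le R\lesssim\kappa^{-2}.
\]

Let $Y=(y,w,t)$ with $w\in(\RR^d)^\PP$ and $t\in\RR$. Define
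\begin{gather*}
w^\circ(y)=(\lambda\Gamma_iu_i)_{i\in\PP},\qquad A(y,w)=\kappa\langle\rho_R(w),\hat y_\PP\rangle,\qquad\varphi(y)=\kappa\langle w^\circ(y),\hat y_\PP\rangle=\alpha\sum_{i\in\PP}\Gamma_is_i,\\
Q=\tfrac12\|w^\circ\|^2-\langle\rho_{\ell_*}(w),w^\circ\rangle+\tfrac12A^2-\rho_R(t)A,\qquad f=\Psi(y)+\varphi(y)-t,
\end{gather*}
where $\Gamma_i$ and $s_i$ are evaluated at $s(y)$. Each index in $\PP$ other than $1$ follows an index of scale $\ell_*$, and $\lambda\sqrt n\le R/\kappa$. So for $0\le p\le3$,
\[
\|\D^pw^\circ\|\lesssim(R/\kappa)\,\ell_*^{-p},\qquad\|\D^pA\|\lesssim\kappa R^{2-p},\qquad\|\D^p\varphi\|\lesssim R^{2-p}.
\]
The product rule gives $\|\D Q\|\lesssim1$, $\|\D^2Q\|\lesssim\kappa R=o(1)$ and $\|\D^3Q\|\lesssim\kappa$. With \eqref{simplebounds}, this gives the regularity required of $f$ and $g$.

For large $\kappa$ we have $\|w^\circ\|<R$ and $|A|\le4\kappa R^2<R$. On the open set $\|w\|,|t|<R$,
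\[
g=\tfrac\mu2\big(\|y-\kappa x\|^2+\|w-w^\circ(y)\|^2+(t-A(y,w))^2\big)-\tfrac\kappa2\|x\|^2.
\]
Hence $y=\kappa x$, $w=w^\circ(y)$, $t=\varphi(y)$ is a critical point, and by strong convexity it is the minimizer. Thus $\Phi(x)=\Psi(\kappa x)$.

On $\{s(y)\in O_j\}$, the gates $\Gamma_i$ with $i\ge j+2$ vanish, so $(f,g)=(f^{[j+1]},g^{[j+1]})$. Let $j+1\in\PP$. The terms in $s_{j+1}$ cancel in $\Psi+\varphi$, so $f=f^{[j]}$. Also,
\[
g-g^{[j]}=\delta\Big(\tfrac12\lambda\Gamma_{j+1}^2-\Gamma_{j+1}\big\langle(\rho_{\ell_*}(w))_{j+1},u_{j+1}\big\rangle\Big).
\]
Its gradient is $\OO(\delta)=\OO(\pi^{1/b})$ and its Hessian is $\OO(\delta/\ell_*)=\OO(\pi^{1/c})$. This is \eqref{signal}. Finally, $n/\pi\ge\frac12\delta^{-b}(1+1/(\alpha\ell_*))$, which is the claimed bound.
\end{proof}

The last family needs about $\kappa^3/\eta^2$ links, which is $\kappa$ times more than the smoothness of $f$ permits. We place them in $g$. To keep $\D^3g$ bounded, we use a chain that splits into pieces of amplitude about $4^k$ and length scale $2^k$.

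\begin{lemma}[Hessian noise]\label{lem_hess}
There is an admissible family as in Lemma~\ref{lem_hide} with $n/\pi\gtrsim\kappa^3\eta^{-2}(\kappa^2/\eta)^c$.
\end{lemma}
\begin{proof}
We use the following fact. If $\psi\ge0$ has bounded derivatives of orders one to three, then $(\psi')^2=\OO(\psi)$. So $\Sigma(s)=\sum_i\psi(s_i)$ satisfies $\|\nabla\Sigma\|^2=\OO(\Sigma)$ and $\|\D^2\Sigma\|,\|\D^3\Sigma\|=\OO(1)$. Consequently, the first three derivatives of $\Gamma(\Sigma)$ and $\ln(1+\Sigma)$ are bounded independently of the dimension.

\emph{Step 1: composition.} Let $U\ge0$ be smooth and nondecreasing, with $M=\sup U<\infty$. Call $U$ \emph{$r$-good} if it is steep whenever all coordinates are at least $-r$ and the last one is less than $r$. For $m\ge1$ and $R\ge r$, take variables in the order $(z^1,q_1,\dots,z^m,q_m)$. Each $z^j$ is an argument of $U$ and keeps its scales, and each \emph{switch} $q_j$ has scale $R$. Define
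\begin{align*}
U^{m,R}&=\sum_jA_j(q)\,U(z^j)+\sum_j\Big[M\,\Gamma(q_j/R)+R\,\Gamma(z^j_{\rm last}/r)\,\theta(q_j/R)+R\,W(q_j/R)\Big],\\
A_j(q)&=\big(1-\Gamma(q_j/R)\big)\Big(1-\Gamma\Big(\sum_{i<j}\big(1-\Gamma(q_i/(4R))\big)\Big)\Big).
\end{align*}
The gate $A_j$ is supported in $\{q_j\le R,\ q_i\ge2R\text{ for }i<j\}$. These closed sets are disjoint, and $\|\D^pA_j\|=\OO(R^{-p})$ for $p\le3$.

The function $U^{m,R}$ is nondecreasing. The only decreasing factor is $1-\Gamma(q_j/R)$, and it is compensated by $M\Gamma(q_j/R)$ because $U\le M$. Sending all coordinates to $+\infty$ therefore gives $\sup U^{m,R}=m(M+\OO(R))$.

If $U$ is $r$-good, then $U^{m,R}$ is steep whenever all coordinates are at least $-r$ and $q_m<R$. To see this, take the first $j$ with $q_j<4R$. If $q_j\ge R/2$, the term with $W$ gives a derivative of at least $1$ in $q_j$. If $q_j<R/2$ and $z^j_{\rm last}\ge r$, the term with $\theta$ does so. In the remaining case $A_j=1$ and $U$ is steep at $z^j$.

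\emph{Step 2: recursion.} Let $V_0=\theta$, with one coordinate of scale $1$, called a \emph{leaf}. It is $1$-good. For $k\ge1$, apply Step 1 with $r=2^{k-1}$ and set
\[
V_k(s)=V_{k-1}^{4,2^k}(s)+4^{k+1}\ln\frac{1+n_k\sup W}{1+\Sigma_k(s)},\qquad\Sigma_k(s)=\sum_{i=1}^{n_k}W(-s_i/2^k).
\]
Here $n_k=(7\cdot4^k-4)/3\le4^{k+1}$ is the number of coordinates, of which $4^k$ are leaves. The added term is nonnegative and nondecreasing. Suppose all coordinates are at least $-2^k$ and one is below $-2^{k-1}$. Then $\Sigma_k\ge1$. Since $W'\ge W$, the partial derivatives of the added term in the negative coordinates sum to at least
\[
2^{k+2}\,\Sigma_k/(1+\Sigma_k)\ge2^{k+1}\ge\sqrt{n_k}.
\]
Their Euclidean norm is thus at least $1$. With Step 1, this shows that $V_k$ is $2^k$-good. Moreover, $\sup V_k\le4\sup V_{k-1}+\OO(k4^k)$, so $\sup V_k=\OO((k+1)^24^k)$.

Choose $L$ with $\kappa^{3/2}\le2^L<2\kappa^{3/2}$, and put
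\[
m=\lceil(\alpha\kappa)^{-2}\rceil,\qquad\tilde V=V_L^{m,\kappa^2}-N_{2^L},
\]
where Step 1 is applied with $r=2^L$. Then $\tilde V$ is steep whenever its last coordinate is below $1/4$.

\emph{Step 3: decomposition.} Let $E_0=\theta$, and for $k\ge1$ let $E_k$ be $V_k$ without its gated sum. Let $\tilde E$ be $\tilde V$ without its gated sum. Expanding the recursion gives $\tilde V=\tilde E+\sum_{k=0}^Lh_k$. Here $h_k$ is the sum, over all copies of $V_k$, of $E_k$ times the product of the gates above that copy. For fixed $k$ these products have disjoint closed supports. Each has at most $L+1$ factors, all of scale at least $2^k$. Since $\|\D^pE_k\|\lesssim2^{k(2-p)}$, we obtain
\begin{equation}\label{pieces}
\|\D^ph_k\|\lesssim2^{k(2-p)}\qquad(0\le p\le3).
\end{equation}
The $m$ brackets in $\tilde E$ involve disjoint pairs of coordinates, and $\sup V_L\lesssim\kappa^3$. Hence
\begin{equation}\label{top}
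\|\nabla\tilde E\|\lesssim\kappa\sqrt m\lesssim1/\alpha,\qquad\operatorname{Lip}(\nabla\tilde E)\lesssim1/\kappa,\qquad\sup\tilde V-\tilde V(0)\lesssim m\kappa^3.
\end{equation}

A coordinate of absolute value below $1/4$ enters $\tilde E$ and the $h_k$ only through its factor $\theta$. For a switch, that factor is multiplied by $\Gamma$ of the preceding coordinate. A leaf other than the first is preceded by a switch, and its factor is multiplied by a gate that vanishes when this switch is small. So, with threshold $1/4$, none of $\tilde E,h_0,\dots,h_L$ depends on $s_{j+2},\dots,s_T$ on $O_j$. If $j+1$ is a leaf, only $h_0$ depends on $s_{j+1}$ there. In particular, $V(s)=\lambda\tilde V(s/\lambda)$ is a chain, with all scales multiplied by $\lambda$ and $\tau=\lambda/4$.

\emph{Step 4: the instance.} Use one group and $1\le B\lesssim1$, which \eqref{pieces} and \eqref{top} allow. Its radius is at least $1$. Let $Y=(y,t)$ and $\lambda_k=2^k\lambda$, and define
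\[
\varphi_k(y)=\alpha\lambda\,h_k(s(y)/\lambda),\qquad\varphi=\sum_k\varphi_k,\qquad Q=\tfrac12\varphi^2-\sum_k\rho_{\lambda_k}(t)\,\varphi_k,\qquad f=\Psi+\varphi-t.
\]
Then $f=P(y)-\alpha\lambda\tilde E(s(y)/\lambda)-t$. By \eqref{top}, the quantities $\|\nabla f\|$, $\operatorname{Lip}(\nabla f)$ and $\Psi(0)-\inf\Psi$ are all $\lesssim1$. By \eqref{pieces}, $\|\D^p\varphi_k\|\lesssim\kappa\lambda_k^{2-p}$. Using $\eta\le\kappa^{-3}$, we get
\[
|\varphi|\lesssim\lambda/\kappa,\qquad\|\D\varphi\|\lesssim\kappa\lambda_L\lesssim\kappa^{-5/2},\qquad\|\D^2\varphi\|\lesssim\kappa,\qquad\|\D^3\varphi\|\lesssim\kappa/\lambda,
\]
as well as $\|\D^p(\rho_{\lambda_k}(t)\varphi_k)\|\lesssim\kappa\lambda_k^{3-p}$. These bounds give \eqref{gform}. For $|t|<\lambda$,
\[
g=\tfrac\mu2\big(\|y-\kappa x\|^2+(t-\varphi(y))^2\big)-\tfrac\kappa2\|x\|^2.
\]
Since $|\varphi|<\lambda$ for large $\kappa$, the minimizer is $y=\kappa x$, $t=\varphi(y)$, and $\Phi(x)=\Psi(\kappa x)$.

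Let $\PP$ be the set of leaves and $\pi=\lambda^c$. By Step 3, $(f,g)=(f^{[j+1]},g^{[j+1]})$ on $\{s(y)\in O_j\}$. If $j+1\in\PP$, then on this set $f=f^{[j]}$ and
\[
g-g^{[j]}=\mu\chi\,\big(\varphi-\chi/2-\rho_\lambda(t)\big),
\]
where $\chi=\varphi_0-\varphi_0^{[j]}$ is $\alpha s_{j+1}$ times a product of gates. For $p\le2$ we have $\|\D^p\chi\|\lesssim\kappa\lambda^{2-p}$, and the $p$th derivative of the last factor is $\lesssim\lambda^{1-p}$. So the gradient of $g-g^{[j]}$ is $\lesssim\lambda^2\le\pi^{1/b}$ and its Hessian is $\lesssim\lambda=\pi^{1/c}$. This is \eqref{signal}. Finally, $n=m4^L\ge\kappa^3/(16\eta^2)$ and $\lambda=4\eta/\kappa^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
Let $\bar\ell=(\ln\kappa)^{C_0}$. Apply Lemmas~\ref{lem_f}--\ref{lem_hess} with $\kappa_1=\kappa/(2\bar\ell)$ and $\eta_1=\bar\ell\eta$ in place of $\kappa$ and $\eta$; note that $\eta_1\le\kappa_1^{-3}$. If $C_0$ and then $\kappa_0$ are large, all smoothness, noise and initialization bounds of the three families are at most $\bar\ell$. Divide $f$, $g$ and the oracle answers by $\bar\ell$. The resulting instances are $\kappa^{-1}$-strongly convex and satisfy Assumptions~\ref{ass_nondeg}--\ref{ass_noise} with $D=\infty$. One of the three families has $n/\pi\gtrsim\CC$. On that family, Lemma~\ref{lem_hide} gives $\E\|\nabla\Phi(x)\|^2\ge2\eta_1^2/\bar\ell^2=2\epsilon$ for every algorithm with at most $n/(4\pi)$ calls.
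\end{proof}

\section{Conclusion}
The stochastic bilevel problem \eqref{problem} can be solved with $\tO(\CC)$ oracle calls on any complete Riemannian manifolds, using only nondegeneracy and smoothness near the lower-level branch. For $p_g\le p_h$ and $\epsilon\le\kappa^{-6}$, this is optimal in $\kappa$ and $\epsilon$ up to logarithms.

Several questions remain. The lower bound does not cover $p_g>p_h$ or coarser accuracies. It also uses high dimension and general unbiased oracles, whose answers need not be the derivatives of a single sample function. On the algorithmic side, it would be useful to reach the same bound with constant batch sizes, with retractions and vector transports, or without knowledge of $\kappa$ and the tail indices.

\end{document}
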